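# Bootstrap Averaging of the Cross-Validated Expected Shortfall Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the simulations of Zhang, He, Tan and Zhou (2023), averaging the lasso-penalized expected shortfall estimator over bootstrap samples removes about 40% of its bias. We ask why, and how the averaged estimator behaves in high dimensions. We answer both questions for sparse models with $p=n^{a+o(1)}$ independent irrelevant covariates. When $a<1$, averaging by itself removes no bias. The reduction comes from cross-validating inside a resample, which selects the penalty $0.967\,\sigma/\sqrt n$ for ten folds and retains 49% of the irrelevant covariates, whatever the error distribution. When $a>1$ and the irrelevant covariates are Gaussian, cross-validation makes every fit nearly interpolate. With at least $n$ resamples, the average then has squared error $(n/p)^{1/(2e-1)+o(1)}$ for $a<2e$, and it recovers the sparse rate $\log(p)/n$ for $a>2e$. Its bias is below that of the lasso at the universal threshold for $a<e$ and above it for $a>e$.

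## 1 Introduction

Studies of health disparity and financial risk often concern the average of an outcome over one tail of its distribution, given many covariates. For a random variable with quantile function $\mathcal Q_u$, this average is the expected shortfall (ES) $\mathcal S_\tau=\tau^{-1}\int_0^\tau \mathcal Q_u\,du$. Barendse (2020) estimates a linear ES model by a quantile regression followed by least squares, and He, Tan and Zhou (2023) treat growing dimensions. Zhang et al. (2023) penalize both steps by the lasso and construct a debiased estimator; see also Barendse (2023) and Wu et al. (2025).

As a competitor to debiasing, Zhang et al. (2023) average their penalized estimator over 100 bootstrap samples. In all six settings of their Table 2, this lowers the bias by 39% to 44%. The effect is not explained there, and it is puzzling. A large coefficient is shrunk in the same direction in every resample, so averaging should leave the shrinkage intact.

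Bootstrap averaging is due to Breiman (1996) and is analyzed in fixed dimension by Bühlmann and Yu (2002). Obuchi and Kabashima (2019) and Koriyama et al. (2024) study resampled lassos with a given penalty when $p$ is proportional to $n$. Chetverikov, Liao and Chernozhukov (2021) bound the error of the cross-validated lasso on independent data, and Choudhury and Das (2025) construct a valid bootstrap for it in fixed dimension. Closest to our question, Steck and Jaakkola (2003), Binder and Schumacher (2008) and Janitza, Binder and Boulesteix (2016) show that model selection on bootstrap samples favors overly complex models. To our knowledge, neither the penalty selected in a resample nor the accuracy of the resulting average has been determined in high dimensions.

In this article, we characterize both. With $p=n^{a+o(1)}$, noise level $\sigma$ and at least $n$ resamples, the results for $K$-fold cross-validation are as follows.

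| Dimension | Fit on one resample | Shrinkage of a large coefficient | Squared error of the average |
|---|---|---|---|
| $0<a<1$ | retains a fixed fraction of all covariates | $\ell_K\sigma/\sqrt n$ | $\asymp p/n$ |
| $1<a<2e$ | nearly interpolates | $\sigma\sqrt{\frac{2\log(p/n)}{(1-e^{-1})n}}$ | $(n/p)^{1/(2e-1)+o(1)}$ |
| $a>2e$ | nearly interpolates | as in the row above | $\asymp\log(p)/n$ |

The constant $\ell_K$ depends on $K$ alone. The last two rows rest on a coordinatewise description of the nearly interpolating lasso. Wang, Donhauser and Yang (2022) show that the minimum $\ell_1$-norm interpolator has squared error about $\sigma^2/\log(p/n)$. We show that, however small the penalty, the lasso acts on the irrelevant covariates as soft thresholding at an explicit level. Its $\ell_\infty$-error is therefore of order $\sqrt{\log(p)/n}$, and averaging can turn a logarithmic rate into a polynomial one.

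## 2 Preliminaries

Let $(Y_i,X_i)_{i=1}^n$ be independent copies of $(Y,X)\in\mathbb R\times\mathbb R^p$. For a fixed $\tau\in(0,1)$, the joint model is
$$\mathcal Q_\tau(Y\mid X)=X^{\rm T}\beta^*,\qquad \mathcal S_\tau(Y\mid X)=X^{\rm T}\theta^*.\tag{2.1}$$
Define the adjusted response and the two residuals by
$$Z_i(\beta)=\min(Y_i-X_i^{\rm T}\beta,0)+\tau X_i^{\rm T}\beta,\qquad \varepsilon_i=Y_i-X_i^{\rm T}\beta^*,\qquad \zeta_i=Z_i(\beta^*)-\tau X_i^{\rm T}\theta^*.$$
For continuous $Y$, (2.1) gives $E(\zeta_i\mid X_i)=0$. Put $\sigma^2=E\zeta_i^2$.

Let $\rho_\tau(u)=\{\tau-1(u<0)\}u$. For weights $v_i\ge0$ with sum $N$, the two steps are
$$\hat\beta(v)\in\arg\min_\beta\ \frac1N\sum_i v_i\rho_\tau(Y_i-X_i^{\rm T}\beta)+\lambda_q\|\beta\|_1,\tag{2.2}$$
$$\hat\theta(v,\lambda)\in\arg\min_\theta\ \frac1{2N}\sum_i v_i(\hat Z_i-\tau X_i^{\rm T}\theta)^2+\tau\lambda\|\theta\|_1,\tag{2.3}$$
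where $\hat Z_i=Z_i(\hat\beta)$ for a first-step estimator $\hat\beta$. Ties are broken by the smallest Euclidean norm. Unit weights give the two-step estimator of Zhang et al. (2023).

We write $\eta_\ell(x)=\operatorname{sign}(x)(|x|-\ell)_+$ for soft thresholding, and $\phi$ and $\bar\Phi$ for the standard normal density and upper tail.

## 3 Methodology

### 3.1 The bootstrap-averaged estimator

Fix $K\ge2$ dividing $n$, and a finite grid $\Lambda\subset(0,\infty)$. Draw $n$ observations with replacement and split the draws at random into $K$ equal folds. Let $w_i^{[k]}$ count the copies of observation $i$ in fold $k$, and put $w=\sum_kw^{[k]}$. Form $\hat Z_i$ from $\hat\beta(w)$, and let $\hat\lambda$ minimize
$$\mathrm{CV}(\lambda)=\frac1n\sum_{k=1}^K\sum_{i=1}^n w_i^{[k]}\big\{\hat Z_i-\tau X_i^{\rm T}\hat\theta(w-w^{[k]},\lambda)\big\}^2$$
over $\Lambda$. The fit on this resample is $\hat\theta(w,\hat\lambda)$.

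Repeating this independently $B$ times gives penalties $\hat\lambda^{(b)}$, fits $\hat\theta^{(b)}$, and the average
$$\bar\theta=\frac1B\sum_{b=1}^B\hat\theta^{(b)}.$$

### 3.2 Motivations for the results

The following informal argument is made rigorous in Section S1. The score of an irrelevant covariate contains its chance correlation with the residuals in the original sample, and every fold of a resample inherits that correlation. In units of $\sigma/\sqrt n$, the training score $\xi$ has variance $v_K=(2K-1)/(K-1)$, and its covariance with the validation score $\xi'$ is one. For independent data this covariance would be zero.

When $p\ll n$, each such covariate contributes
$$R(\ell)=E\eta_\ell(\xi)^2-2E\{\xi'\eta_\ell(\xi)\}\tag{3.1}$$
to the criterion at $\lambda=\ell\sigma/\sqrt n$, where $(\xi,\xi')$ is centered normal. The minimizer of $R$ is
$$\ell_K=\sqrt{v_K}\,x_K,\qquad\text{where}\qquad \frac{x_K\bar\Phi(x_K)}{\phi(x_K)}=\frac K{2K-1}.\tag{3.2}$$

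When $p\gg n$, an interpolating fit predicts perfectly every validation point that also occurs in the training folds, and it loses little on the others. Cross-validation therefore prefers to interpolate. Different resamples do so with largely different covariates, and the overlap between their supports determines the error of $\bar\theta$.

## 4 Theoretical analysis

Write $X=(U^{\rm T},W^{\rm T})^{\rm T}$, with relevant covariates $U\in\mathbb R^s$ and irrelevant covariates $W\in\mathbb R^{p-s}$. Subscripts $U$ and $W$ denote the corresponding subvectors.

**Condition 4.1.** The law of $(Y,U)$ does not depend on $n$. The vector $U$ is bounded, its first coordinate is one, and $\Sigma_U=E(UU^{\rm T})$ is positive definite. Model (2.1) holds with $\beta_W^*=\theta_W^*=0$, and no coordinate of $\theta_U^*$ is zero. The conditional density of $\varepsilon$ given $U$ is at most $f_u$, and is at least $f_l>0$ on a fixed interval $[-h_0,h_0]$. The variable $\min(\varepsilon,0)$ is sub-exponential.

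**Condition 4.2.** The vector $W$ is independent of $(Y,U)$. Its coordinates are independent draws from a fixed sub-Gaussian law with mean zero and variance one. Moreover, $\log p/\log n\to a\in(0,\infty)$.

**Condition 4.3.** We have $\log B/\log n\to a_B\in[0,\infty)$. The grid $\Lambda$ is deterministic, $|\Lambda|=n^{O(1)}$, and $\operatorname{dist}(\ell,\sqrt n\Lambda)\to0$ for every $\ell>0$. The quantile penalty satisfies $0\le\lambda_q\le C_q\sqrt{\log(n)/n}$ for a constant $C_q$.

Within this range, $\lambda_q$ may be chosen from the data in any way, including by cross-validation inside each resample. Let $\xi_0,\xi_1,\xi_2$ be independent standard normal variables, and define the positive constants
$$M_1=E\eta_{\ell_K}(\xi_0+\xi_1)^2,\qquad M_2=E\{\eta_{\ell_K}(\xi_0+\xi_1)\eta_{\ell_K}(\xi_0+\xi_2)\}.$$

**Theorem 4.1.** *Assume Conditions 4.1–4.3 with $a<1$. Then, uniformly over $b\le B$,*
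$$\sqrt n\,\hat\lambda^{(b)}/\sigma=\ell_K+o_P(1),\qquad \|\hat\theta^{(b)}\|_0/p=2\bar\Phi(\ell_K/\sqrt2)+o_P(1).$$
*Moreover,*
$$\tau^2\|\bar\theta-\theta^*\|_2^2=\frac{p\sigma^2}{n}\Big\{M_2+\frac{M_1-M_2}{B}+o_P(1)\Big\}.$$

Sparsity thus improves on unpenalized regression only by a constant factor. The theorem allows a quantile error as large as the ES error, and Neyman orthogonality keeps it out of the constants. For the remaining results we also use the following condition.

**Condition 4.4.** The coordinates of $W$ are standard normal, and $\lambda_q=C_q\sqrt{\log(n)/n}$ with $C_q^2>6(a+a_B)$.

Let $\gamma=\Sigma_U^{-1}\operatorname{sign}(\theta_U^*)$ and $\Omega=E(\zeta^2UU^{\rm T})$.

**Theorem 4.2.** *Assume Conditions 4.1–4.3 and $B\to\infty$. Suppose that $a<1/2$, or that $a<1$ and Condition 4.4 holds. Then*
$$\sqrt n\,\tau(\bar\theta_U-\theta_U^*)\ \xrightarrow{d}\ \mathcal N\big(-\ell_K\sigma\gamma,\ \Sigma_U^{-1}\Omega\Sigma_U^{-1}\big).$$
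*Suppose instead that all resamples use a common, possibly data-driven, penalty $\lambda\in\Lambda$ with $\lambda\le n^{-1/2}\log n$. Then $\bar\theta_U$ is within $o_P(n^{-1/2})$ of the two-step estimator of $\theta_U^*$ computed on the original sample with that penalty.*

Any reduction of bias is therefore due to retuning. The bias that remains has the order of the standard error, so intervals centered at $\bar\theta_j$ undercover whenever $\gamma_j\ne0$.

We next turn to $p\gg n$. Let $I_b$ be the set of observations appearing in resample $b$, and put
$$\varrho=1-e^{-1},\qquad t=\sqrt{2\log(p/n)},\qquad \mu_n=\sigma t/\sqrt{\varrho n}.$$

**Theorem 4.3.** *Assume Conditions 4.1–4.4 with $a>1$. Uniformly over $b\le B$, we have $\hat\lambda^{(b)}=o_P(\sqrt{\log(p)/n})$, and the mean squared residual of $\hat\theta^{(b)}$ on its resample is $o_P(1)$. Uniformly over $b\le B$ and $j>s$,*
$$\tau\hat\theta_j^{(b)}=\eta_{\mu_n}\Big(\frac1{\varrho n}\sum_{i\in I_b}X_{ij}\zeta_i+o_P(\mu_n)\Big).\tag{4.1}$$
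*Moreover, $\tau(\bar\theta_U-\theta_U^*)=-\mu_n\{\gamma+o_P(1)\}$.*

For comparison, take the two-step estimator with $\lambda=(1+\epsilon)\lambda_0$, where $\lambda_0=\sigma\sqrt{2\log(p)/n}$ is the universal threshold. The residual of the fit on $U$ alone is independent of $W$, so that fit solves the full problem with probability tending to one. Its error is $-\lambda\gamma/\tau+O_P(n^{-1/2})$. Since
$$\mu_n^2/\lambda_0^2\to(a-1)/(a\varrho),$$
the average shrinks less than the universal threshold when $a<e$, and more when $a>e$.

**Theorem 4.4.** *Assume Conditions 4.1–4.4 with $a>1$. Then*
$$\|\bar\theta-\theta^*\|_2^2=n^{-\min\{a_B,\ (a-1)/(2e-1),\ 1\}+o_P(1)}.$$
*If $a>2e$ and $B\ge n$, then $\tau^2\|\bar\theta-\theta^*\|_2^2=\{1+o_P(1)\}\mu_n^2\|\gamma\|_2^2$.*

For $a>2e$, the average of many nearly interpolating fits thus attains the order $\log(p)/n$ that Zhang et al. (2023) establish for a properly penalized fit. The range in which it attains this order is disjoint from the range $a<e$ in which it reduces bias.

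All four theorems also hold for the ordinary lasso in a linear model whose errors are sub-exponential with conditional mean zero. One omits the quantile step and sets $\tau=1$ and $\hat Z_i=Y_i$ in (2.3).

## 5 Numerical comparison

Solving (3.2) gives the following values. As $K\to\infty$, (3.2) becomes the equation behind the 27% rule of Kelley (1939).

| $K$ | 5 | 10 | $\to\infty$ |
|---|---|---|---|
| $\ell_K$ | 1.094 | 0.967 | 0.866 |
| Fraction of covariates retained | 0.439 | 0.494 | 0.541 |

The independent design in Table 2 of Zhang et al. (2023) has half-normal covariates, $p=1000$ and $n=500/\tau$. There,
$$\sigma^2=\tfrac19(5+40/\pi)\operatorname{var}\big[\min\{\xi_0-\Phi^{-1}(\tau),0\}\big].$$
If the covariates are standardized before fitting, Theorem 4.2 predicts the bias $-\ell_{10}\sigma/\{\tau\sqrt{n(1-2/\pi)}\}$ on the original scale.

| $\tau$ | 0.05 | 0.10 | 0.20 |
|---|---|---|---|
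| Reported bias, two-step | −0.104 | −0.114 | −0.123 |
| Reported bias, bootstrap average | −0.058 | −0.067 | −0.075 |
| Predicted bias, bootstrap average | −0.056 | −0.061 | −0.069 |

The prediction has no fitted parameter, and we ran no new simulations. The comparison is only indicative. The half-normal covariates are unbounded, $p/n$ lies between 0.1 and 0.4, and we assume that the ten-fold rule stated in that paper was rerun in each resample.

## 6 Discussion on tuning within resamples

The effects above arise because copies of one observation fall into different folds. Keeping all copies in one fold removes the covariance in (3.1), and the function $R$ then has no finite minimizer. Reusing the penalty from the original sample also avoids the problem, but by Theorem 4.2 it gives no reduction of bias. For inference on a coefficient, bootstrap averaging is therefore no substitute for debiasing.

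Our results assume a fixed number of relevant covariates and independent irrelevant ones, and they exclude $a=1$. For $a>1$, they also require Gaussian irrelevant covariates and a large quantile penalty. We leave these extensions open.

## S1 Proofs of Main Results

### S1.1 Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The design matrix is $\mathbf X=(\mathbf U,\mathbf W)$, with columns $\mathbf X_j$, and $\Sigma=E(XX^{\rm T})=\operatorname{diag}(\Sigma_U,I)$. Under Condition 4.1, $\zeta_i$ is sub-exponential and $\sigma>0$.

We write $T_n=O_*(a_n)$ if for every $A>0$ there is a $C$ with $P(|T_n|>Ca_n)=O(n^{-A})$. We write $T_n=o_*(a_n)$ if this holds for all $A,C>0$. Uniform bounds of either kind survive maxima over polynomially many indices, such as covariates, pairs of resamples and grid points. A bound of type $o_*$ proved for every deterministic sequence of penalties in a range is uniform over the grid points in that range, as one sees by taking the worst sequence.

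A *weight vector* $v$ is one of $w$, $w^{[k]}$, $w-w^{[k]}$ or $(1,\dots,1)$. Put
$$V=\operatorname{diag}(v),\qquad \|x\|_v^2=x^{\rm T}Vx,\qquad \hat\Sigma=N^{-1}\mathbf X^{\rm T}V\mathbf X,\qquad \hat\zeta_i=\hat Z_i-\tau X_i^{\rm T}\theta^*.$$
Write $\Delta=\tau\{\hat\theta(v,\lambda)-\theta^*\}$, with parts $\delta=\Delta_U$ and $c=\Delta_W$, and let $r=\hat\zeta-\mathbf X\Delta$. The optimality condition for (2.3) is
$$\mathbf X^{\rm T}Vr=N\lambda\chi,\qquad \chi\in\partial\|\cdot\|_1(\tau\theta^*+\Delta).\tag{S.1}$$
On the support of $v$, the fitted values and residuals of a lasso are unique, and both are 1-Lipschitz in the response for $\|\cdot\|_v$.

The following lemmas are proved in Section S2.

**Lemma S1.** *We have $\max_iw_i=o_*(\log n)$. Let $\mathbf w_i$ list the $2K$ fold counts of observation $i$ in two independent resamples, and let $\Pi$ have independent $\mathrm{Poisson}(1/K)$ coordinates. Suppose that $f$ has polynomial growth, and that $H_1,\dots,H_n$ are independent of the counts and i.i.d. from a fixed law with all moments finite. Then*
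$$n^{-1}\sum_if(\mathbf w_i)H_i=Ef(\Pi)\,EH_1+o_*(1).$$

**Lemma S2.** *Assume Conditions 4.1–4.3, and let $v$ be a weight vector.*

*(a) If $a<1$ and $\psi_n=\log^2(n)\sqrt{p/n}$, then, uniformly in $\lambda_q$,*
$$\|\hat\Sigma-\Sigma\|=O_*(\psi_n),\qquad \|N^{-1}\mathbf X^{\rm T}V(\hat\zeta-\zeta)\|=O_*(\psi_n^2).$$

*(b) Assume also Condition 4.4, and let $\tilde\beta$ solve (2.2) subject to $\beta_W=0$. With probability tending to one, $\hat\beta=\tilde\beta$ in the original sample and in all $B$ resamples. If $\hat\zeta$ is formed from $\tilde\beta$, then for $\omega_i=v_i$ and for $\omega_i=1(v_i>0)$,*
$$\|\hat\zeta-\zeta\|_\infty=O_*(\sqrt{\log(n)/n}),\qquad \Big\|\sum_i\omega_iU_i(\hat\zeta_i-\zeta_i)\Big\|=O_*(\log n).$$

Under Condition 4.4 we therefore replace $\hat\beta$ by $\tilde\beta$ throughout. This makes $\hat\zeta$ independent of $\mathbf W$.

In the next two lemmas, Conditions 4.1–4.4 hold, and all vectors and matrices are restricted to the rows $I=\{i:v_i>0\}$. Let $m=|I|$, and let $G$ be $\mathbf W$ with at most one column deleted.

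**Lemma S3.** *Suppose that $h(y,G)\in\mathbb R^m$ satisfies $h(Oy,OG)=Oh(y,G)$ for every orthogonal matrix $O$ commuting with $V$. Let $x$ be a column of $\mathbf X$ that is not in $G$. Let $y$ be a function of the counts, the responses and the columns not in $G$. Then, uniformly in the choice of $h$ and $y$,*
$$|x^{\rm T}h(y,G)|\le\|h(y,G)\|\big\{O_*(\sqrt{\log n})+C\|y-\zeta\|\big\}.$$

**Lemma S4.** *If $a>1$, then simultaneously for all vectors $\nu$ and $u$,*

*(a) $\|G^{\rm T}\nu\|_\infty\ge\{1-o_*(1)\}\,t\|\nu\|$;*

*(b) $\|\zeta-Gu\|+t\|u\|_1\ge\{1-o_*(1)\}(\|\zeta\|^2+m\|u\|^2)^{1/2}$.*

Lemma S3 adapts to unequal weights a rotation argument used by El Karoui et al. (2013). Lemma S4(a) is an inradius bound of the type due to Gluskin (1989). Part (b) follows the use of Gordon's inequality by Koehler et al. (2021) and Wang et al. (2022).

### S1.2 Proof of Theorem 4.1

*Step 1 (Reduction to soft thresholding).* Let $z=N^{-1}\mathbf X^{\rm T}V\zeta$ and $\hat z=N^{-1}\mathbf X^{\rm T}V\hat\zeta$. Lemma S1 and Bernstein's inequality give $\|z_U\|=O_*(\sqrt{\log(n)/n})$ and $\|z_W\|=O_*(\sqrt{p/n})$.

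Let $\Delta^0=(\delta^0,c^0)$ minimize $\frac12\Delta^{\rm T}\Sigma\Delta-z^{\rm T}\Delta+\lambda\|\tau\theta^*+\Delta\|_1$. Then $c^0=\eta_\lambda(z_W)$ and $\|\delta^0\|\le C(\|z_U\|+\lambda)$. Subtracting the two optimality conditions and using monotonicity of the subdifferential, we obtain
$$\lambda_{\min}(\hat\Sigma)\|\Delta-\Delta^0\|\le\|\hat\Sigma-\Sigma\|\,\|\Delta^0\|+\|\hat z-z\|.$$
Since $\psi_n^2=o(\sqrt{p/n})$, Lemma S2(a) gives, uniformly in $\lambda>0$,
$$\|\Delta-\Delta^0\|=o_*(1)\big(\|\delta^0\|+\sqrt{p/n}\big).\tag{S.2}$$

*Step 2 (Empirical distribution of the scores).* Let $z'$ be the score for a second weight vector $v'$ with sum $N'$. Given the counts and $(Y_i,U_i)_{i\le n}$, the pairs $(\xi_j,\xi_j')=\sqrt n(z_j,z_j')/\sigma$, $j>s$, are i.i.d. Their covariance is $n\sum_iv_iv_i'\zeta_i^2/(NN'\sigma^2)$, and their variances have the same form. By Lemma S1, up to $o_*(1)$:

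- for $(v,v')=(w-w^{[k]},w^{[k]})$, the variances are $v_K$ and $K+1$, and the covariance is $1$;
- for two independent full resamples, both variances are $2$, and the covariance is $1$.

The coefficients of the $X_{ij}$ in $\xi_j$ and $\xi_j'$ are uniformly $o_*(1)$, and the pairs are uniformly sub-Gaussian. Let $f$ be continuous with at most quadratic growth. Lindeberg's theorem, uniform integrability and Bernstein's inequality give
$$p^{-1}\sum_{j>s}f(\xi_j,\xi_j')=Ef(\xi,\xi')+o_*(1),\tag{S.3}$$
where $(\xi,\xi')$ is centered normal with the limiting covariance matrix.

*Step 3 (The cross-validation curve).* Take $(v,v')=(w-w^{[k]},w^{[k]})$. Apart from a term free of $\lambda$, the mean loss on fold $k$ is $\Delta^{\rm T}\hat\Sigma'\Delta-2\hat z'^{\rm T}\Delta$. By (S.2) and Lemma S2(a), this equals
$$\|c^0\|^2-2z_W'^{\rm T}c^0+\{1+o_*(1)\}\,\delta^{0\rm T}\Sigma_U\delta^0+o_*(p/n)\tag{S.4}$$
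uniformly in $\lambda$.

By (S.3), the first two terms sum to $(p\sigma^2/n)\{R(\ell)+o_*(1)\}$ for each fixed $\ell=\sqrt n\lambda/\sigma$. The convergence is uniform on $[0,\infty)$. Indeed, the normalized sum is Lipschitz in $\ell$ with constant $O_*(1)$. For $\ell\ge L$, its absolute value is at most $S_L+2(S_L\,p^{-1}\sum_j\xi_j'^2)^{1/2}$, where $S_L=p^{-1}\sum_j\eta_L(\xi_j)^2$ has a limit that vanishes as $L\to\infty$.

Stein's identity gives $E\{\xi'\eta_\ell(\xi)\}=P(|\xi|>\ell)$. With $\ell=\sqrt{v_K}\,x$, it follows that
$$R=2v_K\{(1+x^2)\bar\Phi(x)-x\phi(x)\}-4\bar\Phi(x),\qquad \frac{dR}{dx}=4v_K\phi(x)\Big\{\frac{x\bar\Phi(x)}{\phi(x)}-\frac K{2K-1}\Big\}.$$
The ratio $x\bar\Phi(x)/\phi(x)=\int_0^\infty e^{-u-u^2/(2x^2)}du$ increases strictly from 0 to 1. Hence $R$ decreases strictly up to $\ell_K$ and increases strictly afterwards.

The third term of (S.4) is nonnegative, and it is $o_*(p/n)$ at a grid point with $\ell\to\ell_K$. Averaging over the folds gives $R(\sqrt n\hat\lambda/\sigma)\le R(\ell_K)+o_*(1)$. Therefore $\sqrt n\hat\lambda/\sigma=\ell_K+o_*(1)$.

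*Step 4 (The final fit).* Take $v=w$ and $\lambda=\hat\lambda$. By (S.1), $c=\eta_{\hat\lambda}(z_W+u_W)$, where $u=\hat z-z-(\hat\Sigma-\Sigma)\Delta$ has norm $o_*(\sqrt{p/n})$. For each $\epsilon>0$, only $o_*(p)$ coordinates of $u$ exceed $\epsilon/\sqrt n$ in absolute value. Applying (S.3) to continuous approximations of indicators gives the limit of $\|\hat\theta^{(b)}\|_0/p$.

By (S.2), $\|\delta\|$ and $\|c-\eta_{\ell_K\sigma/\sqrt n}(z_W)\|$ are both $o_*(\sqrt{p/n})$. Hence, by (S.3), $n\Delta^{(b)\rm T}\Delta^{(b')}/(p\sigma^2)$ equals $M_1+o_*(1)$ if $b=b'$, and $M_2+o_*(1)$ otherwise. Averaging over $(b,b')$ completes the proof. ∎

### S1.3 Proof of Theorem 4.2

We show that, for $v=w$ or unit weights, and uniformly over $\lambda\in\Lambda$ with $\lambda\le n^{-1/2}\log n$,
$$\delta=\Sigma_U^{-1}z_U-\lambda\gamma+o_*(n^{-1/2}).\tag{S.5}$$
By (S.2), $\|\Delta\|=O_*(\sqrt{p/n})$, so $\chi_U=\operatorname{sign}(\theta_U^*)$. Then (S.1) and Lemma S2(a) give (S.5) with remainder $O_*(\psi_n^2)$. This suffices if $a<1/2$.

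Now assume Condition 4.4 and $a<1$. Let $c(y)$ be the weighted lasso fit of a response $y$ on $\mathbf W$ alone, and put $h(y)=V\mathbf Wc(y)$. This map satisfies the hypothesis of Lemma S3.

Take $y=\hat\zeta-\mathbf Ud$ with $\|d\|\le1$. Optimality gives $\|\mathbf Wc(y)\|_v^2\le\|\mathbf W^{\rm T}Vy\|\,\|c(y)\|$. By Lemma S2(a), $\|\mathbf W^{\rm T}Vy\|=O_*(n\psi_n)$ and $\|c(y)\|\le O_*(n^{-1/2})\|\mathbf Wc(y)\|_v$. Thus $\|h(y)\|=O_*(\psi_n\sqrt{n\log n})$.

Apply Lemma S3 on an $n^{-2}$-net of the unit ball of $\mathbb R^s$. The map $d\mapsto N^{-1}\mathbf U^{\rm T}h(\hat\zeta-\mathbf Ud)$ has a bounded Lipschitz constant, so uniformly over that ball,
$$N^{-1}\|\mathbf U^{\rm T}h(\hat\zeta-\mathbf Ud)\|\le O_*(\psi_n\sqrt{\log n})\big\{\sqrt{\log(n)/n}+\|d\|\big\}.$$
The $U$-part of (S.1) reads
$$\hat\Sigma_{UU}\delta=\hat z_U-\lambda\chi_U-N^{-1}\mathbf U^{\rm T}h(\hat\zeta-\mathbf U\delta),$$
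and $\hat z_U-z_U=O_*(\log(n)/n)$ by Lemma S2(b). Since $\psi_n$ decays polynomially, we first obtain $\|\delta\|=O_*(n^{-1/2}\log n)$, and then (S.5).

Finally, let $\bar w_i$ be the average count of observation $i$ over the resamples. Then
$$E\Big\|n^{-1/2}\sum_i(\bar w_i-1)\zeta_iU_i\Big\|^2\le C/B\to0.$$
Both claims follow by averaging (S.5) and using Theorem 4.1 and the central limit theorem. ∎

### S1.4 Proof of Theorem 4.3

Let $v$ be $w$ or $w-w^{[k]}$, and write $N=\alpha n$, $m_0=(1-e^{-\alpha})n$ and $\mu=\sigma t/\sqrt{m_0}$. Note that $t\asymp\sqrt{\log n}$.

In Steps 1 and 2, $\lambda=o(t/\sqrt n)$ is deterministic and all rows are restricted to $I$. By Lemma S1, $m/m_0$ and $\|\zeta\|^2/(m_0\sigma^2)$ are then $1+o_*(1)$.

*Step 1 (Direction of the residual).* Fix $j>s$, and let $G$ be $\mathbf W$ without the column $\mathbf X_j$. Let $c(y)$ be the weighted lasso fit of $y$ on $G$, and put
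$$\nu(y)=V\{y-Gc(y)\}/(N\lambda).$$
Then $G^{\rm T}\nu(y)$ is a subgradient of $\|\cdot\|_1$ at $c(y)$. By Lemma S4(a), for all $y$,
$$t\|\nu(y)\|\le1+o_*(1),\qquad \|y-Gc(y)\|\le N\lambda\|\nu(y)\|=o_*(\sqrt n).\tag{S.6}$$
Also, $\|c(y)\|_1=\nu(y)^{\rm T}Gc(y)\le\nu(y)^{\rm T}y$. Uniformly over $\|y-\zeta\|\le n^{1/4}$, Lemma S4(b) now gives
$$\{1-o_*(1)\}\big(\|\zeta\|^2+m\|c(y)\|^2\big)^{1/2}\le t\,\nu(y)^{\rm T}y+o_*(\sqrt n)\le\{1+o_*(1)\}\|\zeta\|.$$
Together with (S.6), this implies that for the same $y$,
$$\|c(y)\|=o_*(1),\qquad \big\|t\nu(y)-y/\|y\|\big\|=o_*(1).\tag{S.7}$$

*Step 2 (Coordinatewise representation).* Put $\mathbf D=(\mathbf U,\mathbf X_j)$, $\Gamma=\operatorname{diag}(\Sigma_U,1)$ and $g=\mathbf D^{\rm T}\zeta/(m_0\mu)$. Then $g=O_*(1)$ and $\mathbf D^{\rm T}\mathbf D/m_0=\Gamma+o_*(1)$. For $d\in\mathbb R^{s+1}$, define
$$y_d=\hat\zeta-\mu\mathbf Dd,\qquad F(d)=-\mathbf D^{\rm T}\nu(y_d),\qquad F_0(d)=\Gamma d-g.$$
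For fixed $d$, we have $\|y_d-\zeta\|=O_*(\sqrt{\log n})$. Lemma S3 with $h=t\nu(y)-y/\|y\|$, combined with (S.7), gives
$$F(d)=-\frac{\mathbf D^{\rm T}y_d}{t\|y_d\|}+o_*(1)=F_0(d)+o_*(1).\tag{S.8}$$
The second equality uses $t\|y_d\|=\{1+o_*(1)\}m_0\mu$ and $\mathbf D^{\rm T}(\hat\zeta-\zeta)=O_*(\log n)$. The latter follows from Lemma S2(b) and the independence of $\mathbf X_j$ from $\hat\zeta-\zeta$.

We next make (S.8) uniform on bounded sets. Since $y=N\lambda V^{-1}\nu(y)+Gc(y)$ and subdifferentials are monotone, $\{\nu(y)-\nu(y')\}^{\rm T}(y-y')\ge0$. Hence $F$ is monotone.

Fix $L$ and $\epsilon\in(0,1)$, and let $\mathcal N$ be a finite $\epsilon$-net of the ball of radius $L+3$. Suppose $\|d\|\le L$ and $u=F(d)-F_0(d)\ne0$. Choose $d'\in\mathcal N$ within $\epsilon$ of $d+3\epsilon u/\|u\|$. Then
$$2\epsilon\|u\|\le u^{\rm T}(d'-d)\le\{F(d')-F_0(d)\}^{\rm T}(d'-d)\le4\epsilon\Big(\max_{\mathcal N}\|F-F_0\|+4\epsilon\|\Gamma\|\Big).$$
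Thus $\sup_{\|d\|\le L}\|F(d)-F_0(d)\|=o_*(1)$.

Let $\hat d=(\delta,\Delta_j)/\mu$. The remaining coordinates of $\Delta$ solve the lasso problem for $y_{\hat d}$ on $G$, so (S.1) gives $F(\hat d)=-(\chi_U,\chi_j)$. If $\|\hat d\|>L$, monotonicity at $d=L\hat d/\|\hat d\|$ gives
$$\sqrt{s+1}\ge F(\hat d)^{\rm T}d/L\ge F(d)^{\rm T}d/L\ge\lambda_{\min}(\Gamma)L-\|g\|-o_*(1).$$
Therefore $\hat d=O_*(1)$, and
$$\Gamma\hat d+(\chi_U,\chi_j)=g+o_*(1).$$
In particular, $\chi_U=\operatorname{sign}(\theta_U^*)$. Since $\Delta_j=\eta_\mu(\Delta_j+\mu\chi_j)$, we obtain, uniformly in $j>s$,
$$\delta=\frac{\Sigma_U^{-1}}{m_0}\sum_{i\in I}U_i\zeta_i-\mu\gamma+o_*(\mu),\qquad \Delta_j=\eta_\mu\Big(\frac1{m_0}\sum_{i\in I}X_{ij}\zeta_i+o_*(\mu)\Big).\tag{S.9}$$
Step 1 applies to any minimizer $c(y)$. Using it at $y_{\hat d}$ also gives
$$\|\Delta\|=o_*(1),\qquad \|Vr\|\le\{1+o_*(1)\}N\lambda/t.\tag{S.10}$$

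*Step 3 (Validation points absent from the training folds).* Take $v=w-w^{[k]}$ and any $\lambda>0$. Split the fold loss $(K/n)\sum_iw_i^{[k]}r_i^2$ into $L_{\rm in}+L_{\rm out}$, according to whether $i\in I$.

The fit does not depend on $W_i$ for $i\notin I$. For these $i$, we can write $W_i^{\rm T}c=\|c\|\xi_i$, where the $\xi_i$ are i.i.d. standard normal and independent of the counts and of $(Y_i,U_i)_{i\le n}$. Applying Lemmas S1 and S2(b) to the weighted Gram matrix of $(\hat\zeta_i,U_i,\xi_i)$ gives
$$L_{\rm out}=\{1+o_*(1)\}\,e^{-\alpha}(\sigma^2+\Delta^{\rm T}\Sigma\Delta).\tag{S.11}$$

Choose $\lambda_1\in\Lambda$ with $\sqrt n\lambda_1\to1$. At this penalty, (S.10) and Lemma S1 give $L_{\rm in}\le O_*(t^{-2})\max_iw_i=o_*(1)$. Hence
$$\mathrm{CV}(\lambda_1)=e^{-\alpha}\sigma^2+o_*(1).\tag{S.12}$$

*Step 4 (Larger penalties lose).* Fix $\kappa,A>0$, and let $\lambda\ge\kappa\sqrt{\log(n)/n}$. Statements in this step hold with probability $1-O(n^{-A})$, with constants depending on $\kappa$ and $A$ but not on $\lambda$. We first replace $\hat\zeta$ by $\zeta$ in the training problem, which makes the fit independent of $w^{[k]}$.

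Put $T=\|r\|_v^2+N\lambda\|c\|_1$. Comparing the objective with its value at $\theta=0$ gives $T\le Cn$. If $x$ is $\zeta$ or a column of $\mathbf U$, then $\|\mathbf W^{\rm T}Vx\|_\infty\le C\sqrt{n\log n}$, so $|x^{\rm T}V\mathbf Wc|\le CT$.

Multiplying the identity $\zeta-\mathbf U\delta=r+\mathbf Wc$ by $\mathbf U^{\rm T}V$ shows that $\|\delta\|\le C$. Multiplying it by $\zeta^{\rm T}V$ then gives $N\sigma^2/2\le C\sqrt{nT}+CT$. Therefore $T\ge\kappa_1n$ for some $\kappa_1>0$.

By (S.1), $T=r^{\rm T}Vy$ with $y=\zeta-\mathbf U\delta$, and $|y_i|\le|\zeta_i|+C$. Let $H=\{i\in I:|r_i|>\kappa_2\}$. The Cauchy–Schwarz inequality and Lemma S1 give
$$\kappa_1n\le\kappa_2\sum_iv_i|y_i|+\|r\|_v\Big(|H|\sum_iv_i^2y_i^4\Big)^{1/4}\le C\kappa_2n+Cn^{3/4}|H|^{1/4}.$$
For small $\kappa_2$, this forces $|H|\ge\kappa_3n$. Given $H$, the sum $\sum_{i\in H}w_i^{[k]}$ is binomial with mean $|H|/K$. Hence $L_{\rm in}\ge\kappa_2^2\kappa_3/2$.

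Restoring $\hat\zeta$ changes $r$ by at most $\|\hat\zeta-\zeta\|_v=O_*(\sqrt{\log n})$ in $\|\cdot\|_v$. So $L_{\rm in}$ stays bounded away from zero.

*Step 5 (Conclusion).* Combine Step 4 with (S.11), (S.12) and a union bound over $\Lambda$. No penalty above $\kappa\sqrt{\log(n)/n}$ is selected, so $\hat\lambda=o_*(t/\sqrt n)$. There is therefore a deterministic $\kappa_n\to0$ such that $\max_b\hat\lambda^{(b)}\le\kappa_nt/\sqrt n$ with probability tending to one.

Apply (S.9) and (S.10) with $v=w$, uniformly over such penalties and over $b$. This proves (4.1) and the claim about residuals. Each vector $(\varrho n)^{-1}\sum_{i\in I_b}U_i\zeta_i$ has second moment $O(1/n)$, so their average is $o_P(\mu_n)$. This proves the last claim. ∎

### S1.5 Proof of Theorem 4.4

By Theorem 4.3, the relevant coordinates contribute $\{1+o_P(1)\}\mu_n^2\|\gamma\|^2$ to $\tau^2\|\bar\theta-\theta^*\|^2$. It remains to study $\bar c=B^{-1}\sum_bc^{(b)}$, whose coordinates we index by $j>s$. Put
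$$g_j=\frac1{\sigma\sqrt n}\sum_{i=1}^nX_{ij}\zeta_i,\qquad g_j^{(b)}=\frac1{\sigma\sqrt{\varrho n}}\sum_{i\in I_b}X_{ij}\zeta_i.$$

Condition on the counts and on $(Y_i,U_i)_{i\le n}$. These variables are then jointly normal and independent across $j$. By Lemma S1, uniformly over $b\ne b'$ and up to $o_*(1)$, their variances are one, and
$$\operatorname{cov}(g_j,g_j^{(b)})=\sqrt\varrho,\qquad \operatorname{cov}(g_j^{(b)},g_j^{(b')})=\varrho.$$

Fix a small $\epsilon>0$. By (4.1), the following hold for all $j$ and $b$ with probability tending to one:

- $|c_j^{(b)}|\le C\mu_n$;
- if $c_j^{(b)}\ne0$, then it has the sign of $g_j^{(b)}$, and $|g_j^{(b)}|\ge(1-\epsilon)t$;
- if $g_j^{(b)}\ge(1+2\epsilon)t$, then $c_j^{(b)}\ge\epsilon\mu_n$.

We use the identities $e^{-t^2/2}=n/p$ and $2/(1+\varrho)=1+1/(2e-1)$.

*Upper bound.* If covariate $j$ is selected in resamples $b\ne b'$, then one of $|g_j^{(b)}\pm g_j^{(b')}|$ is at least $2(1-\epsilon)t$. This event has probability at most $(n/p)^{2(1-\epsilon)^2/(1+\varrho)+o(1)}$. Apply Markov's inequality to the average number of such $j$ over all pairs. Using (S.10) for the terms with $b=b'$, we obtain
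$$\|\bar c\|^2\le o_P(1/B)+O_P\big\{(n/p)^{1/(2e-1)-C\epsilon}\big\}.$$
This proves the upper bound on the exponent. If $a>2e$ and $B\ge n$, the right-hand side is $o_P(1/n)$ for small $\epsilon$, which proves the last claim.

*Lower bound in terms of $B$.* By (S.9) and (S.10), $\mathbf Wc^{(b)}$ is within $o_P(\sqrt n)$ of $\zeta$ on $I_b$. The rows of $\mathbf W$ outside $I_b$ are independent of $(c^{(b)},\zeta)$, and $\|c^{(b)}\|=o_P(1)$. Hence $\zeta^{\rm T}\mathbf Wc^{(b)}=\{1+o_P(1)\}\varrho\sigma^2n$ uniformly in $b$. Since $\|\mathbf W^{\rm T}\zeta\|_\infty=O_*(\sqrt{n\log n})$, it follows that $\|\bar c\|_1\ge\kappa\sqrt{n/\log n}$ for some $\kappa>0$, with probability tending to one.

By (S.1), the selected columns of $\mathbf W$, restricted to $I_b$ and multiplied by their signs, lie on a common affine hyperplane. Gaussian columns are in general position, so $\|c^{(b)}\|_0\le n$ almost surely. Therefore
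$$\|\bar c\|^2\ge\frac{\|\bar c\|_1^2}{Bn}\ge\frac{\kappa^2}{B\log n}.$$

*Lower bound in terms of $p$.* We may assume $a<2e$, since otherwise the relevant coordinates give the required bound. Let $x=2\sqrt\varrho/(1+\varrho)$ and $H=\{j>s:g_j\ge xt\}$. As $x<1$, binomial concentration gives $|H|=p(n/p)^{x^2+o_P(1)}$.

Integrating the bivariate normal density over a unit square gives
$$P\{g_j\ge xt,\ g_j^{(b)}\ge(1+2\epsilon)t\}\ge(n/p)^{Q+C\epsilon},\qquad Q=x^2+\frac{(1-x\sqrt\varrho)^2}{1-\varrho}=\frac{1+3\varrho}{(1+\varrho)^2}.$$
Here $Q<1.1$, so $p(n/p)^{Q+C\epsilon}\ge\sqrt n$ for small $\epsilon$. By Chernoff's bound, with probability tending to one, every resample has at least $\frac12p(n/p)^{Q+C\epsilon}$ indices $j\in H$ with $c_j^{(b)}\ge\epsilon\mu_n$.

If $j\in H$ and $c_j^{(b)}<0$, then $g_j-g_j^{(b)}\ge t$. This difference has limiting variance $2-2\sqrt\varrho<1/2$, so the event has probability at most $(n/p)^2$. By Chernoff's bound again, every resample has at most $2p(n/p)^2+\log^2n$ such indices. Their contribution is negligible in comparison.

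Thus $\sum_{j\in H}\bar c_j\ge\frac14\epsilon\mu_np(n/p)^{Q+C\epsilon}$. Since $2Q-x^2=2/(1+\varrho)$,
$$\|\bar c\|^2\ge\frac1{|H|}\Big(\sum_{j\in H}\bar c_j\Big)^2\ge(n/p)^{1/(2e-1)+2C\epsilon+o_P(1)}.$$
Letting $\epsilon\downarrow0$ completes the proof. ∎

## S2 Proofs of Technical Lemmas

### S2.1 Proof of Lemma S1

The bound $P(w_i\ge l)\le1/l!$ proves the first claim. It also allows us to truncate the arguments of $f$ at $\log n$. Changing one draw then changes $\sum_if(\mathbf w_i)$ by at most a power of $\log n$. McDiarmid's inequality and the Poisson limit of the binomial give $n^{-1}\sum_if(\mathbf w_i)=Ef(\Pi)+o_*(1)$. Given the counts, Rosenthal's inequality with arbitrarily high moments gives $n^{-1}\sum_if(\mathbf w_i)(H_i-EH_1)=o_*(1)$. ∎

### S2.2 Proof of Lemma S2

We use the following consequence of McDiarmid's inequality and Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996). For a VC-subgraph class of dimension $D$ bounded by $M$, the uniform deviation of the mean of $N$ i.i.d. observations exceeds $CM\sqrt{(D+x)/N}$ with probability at most $e^{-x}$. For resampled weights we apply this twice: to the resample against the sample, and to the sample against the population.

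(a) Define
$$J_v(d)=\frac1N\sum_iv_i\{\tau-1(\varepsilon_i\le X_i^{\rm T}d)\}X_iX_i^{\rm T},\qquad J(d)=EJ_v(d),\qquad \mathcal E_v=\sup_d\|J_v(d)-J(d)\|.$$
To bound $\mathcal E_v$, it suffices to bound the quadratic forms over a $1/4$-net of unit vectors $u$, of size at most $9^p$. Split $(X_i^{\rm T}u)^2$ into its truncation at $\log^2n$ and the excess $T_i$.

By the VC bound with $x=3p$, the truncated parts contribute $O_*(\psi_n)$ uniformly over $d$ and the net. Since $X^{\rm T}u$ is uniformly sub-Gaussian, $Ee^{\kappa T_i}\le1+1/n$ for some $\kappa>0$. Hence $P(\sum_iT_i>3p/\kappa)\le e^{1-3p}$, and the excesses contribute $O_*(p\log(n)/n)$. Thus $\mathcal E_v=O_*(\psi_n)$. The same argument without the factor in braces bounds $\|\hat\Sigma-\Sigma\|$.

Let $\hat d=\hat\beta-\beta^*$ and $u=\hat d/\|\hat d\|$, and take $0<x<\|\hat d\|$. By convexity, every subgradient of the objective (2.2) at $\beta^*+xu$ has a nonpositive inner product with $u$. The penalty contributes at least $-\sqrt s\lambda_q$ to this product. A subgradient of the loss is the first column of $-J_w(xu)$, because $X_{i1}=1$. Therefore
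$$f_l\,x\,E\big\{(X^{\rm T}u)^2\,1(x|X^{\rm T}u|\le h_0)\big\}\le\mathcal E_w+\sqrt s\lambda_q.$$
For $x$ below a fixed constant, the expectation is at least $\lambda_{\min}(\Sigma)/2$. Hence $\|\hat d\|=O_*(\psi_n)$. The same holds for unit weights.

Finally, the derivative of $Z_i$ along the segment from $\beta^*$ to $\hat\beta$ gives
$$N^{-1}\mathbf X^{\rm T}V(\hat\zeta-\zeta)=\int_0^1J_v(x\hat d)\,\hat d\,dx.$$
Since $P(\varepsilon\le0\mid X)=\tau$ and the density is bounded, $\|J(d)\|\le C\|d\|$. The integral is therefore at most $\mathcal E_v\|\hat d\|+C\|\hat d\|^2=O_*(\psi_n^2)$ in norm.

(b) Repeat this argument with $U$ in place of $X$. No truncation is needed, and the VC dimension is bounded, so $\mathcal E_v=O_*(\sqrt{\log(n)/n})$. This also holds for the weights $1(v_i>0)$, since the observations in $I$ are i.i.d. given $I$. Both displayed bounds follow, using $|\hat\zeta_i-\zeta_i|\le|U_i^{\rm T}\hat d|$ for the first.

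Let $\pi_i\in[-1,1]$ be subgradients of $\rho_\tau$ that certify the optimality of $\tilde\beta$, chosen independently of $\mathbf W$. On the event $\sum_iw_i^2\le3n$,
$$P\Big(\Big\|n^{-1}\sum_iw_i\pi_iW_i\Big\|_\infty\ge\lambda_q\ \Big|\ w,\pi\Big)\le2p\,n^{-C_q^2/6}.$$
When the norm is strictly below $\lambda_q$, the subgradient inequality shows that every $\beta$ with $\beta_W\ne0$ has a larger objective than $\tilde\beta$. Lemma S1, Condition 4.4 and a union bound over the resamples complete the proof. ∎

### S2.3 Proof of Lemma S3

Partition $I$ into the blocks $\{i:v_i=l\}$, of sizes $n_l$, and let a subscript $l$ denote restriction to a block. By Lemma S1, we may assume that there are at most $\log n$ blocks.

Fix $C_0\ge2$ exceeding every squared coordinate of $U$. Call a block *regular* if $\|x_l\|^2\le C_0n_l$ and $\|\zeta_l\|^2\ge\sigma^2n_l/2$. Put $T_l=(x_l^{\rm T}\zeta_l)^2/\|\zeta_l\|^2$ for regular blocks, and $T_l=\|x_l\|^2$ otherwise.

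Given the counts, the $T_l$ are independent. They satisfy $P(T_l>u)\le Ce^{-\kappa u}$ uniformly in $n_l$, for the following reasons.

- The event $\|x_l\|^2>\max(u,C_0n_l)$ is empty for a column of $\mathbf U$. For a Gaussian column, it has probability at most $e^{-\kappa u}$.
- Outside that event, $T_l>u$ requires $u<C_0n_l$. Then $P(\|\zeta_l\|^2<\sigma^2n_l/2)\le e^{-\kappa n_l}$ has the required form.
- On a regular block with a Gaussian column, $T_l$ equals the square of a standard normal variable. For a column of $\mathbf U$ and $u<C_0n_l$, Bernstein's inequality bounds $P(|x_l^{\rm T}\zeta_l|>\sigma\sqrt{n_lu/2})$ by $2e^{-\kappa u}$.

Consequently, $\sum_lT_l=O_*(\log n)$.

On an irregular block, $|x_l^{\rm T}h_l|\le\sqrt{T_l}\|h_l\|$. On a regular block, write $h_l=h_l^\parallel+h_l^\perp$, with $h_l^\parallel$ the projection onto $y_l$. If $y_l\ne0$, the unit vectors along $y_l$ and $\zeta_l$ differ by at most $2\|y_l-\zeta_l\|/\|\zeta_l\|$. In all cases,
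$$|x_l^{\rm T}h_l^\parallel|\le\big(\sqrt{T_l}+C\|y_l-\zeta_l\|\big)\|h_l\|.$$
By the Cauchy–Schwarz inequality, these terms and those from the irregular blocks sum to at most the claimed bound.

It remains to treat $\sum_lx_l^{\rm T}h_l^\perp$ over the regular blocks. Condition on everything except $G$. If $O$ is block orthogonal and $Oy=y$, then $OG$ has the law of $G$, so $Oh$ has the law of $h$. We may thus replace the $h_l^\perp$ by independent uniform vectors of the same lengths in the subspaces $y_l^\perp$.

Each nontrivial such subspace has dimension at least $n_l/2$. Given the lengths, the sum is therefore sub-Gaussian with variance proxy at most
$$\sum_l2\|x_l\|^2\|h_l^\perp\|^2/n_l\le2C_0\|h\|^2.$$
Hence it is $\|h\|\,O_*(\sqrt{\log n})$. ∎

### S2.4 Proof of Lemma S4

Fix a small $\epsilon>0$, and condition on $I$ and $\zeta$. We may assume that $m\asymp n$ and $\zeta\ne0$.

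(a) For a unit vector $\nu$,
$$P\{\|G^{\rm T}\nu\|_\infty<(1-\epsilon)t\}\le\exp\{-2(p-s-1)\bar\Phi((1-\epsilon)t)\}\le\exp(-n^{1+\kappa})$$
for some $\kappa>0$, because $a>1$. Take a union bound over a $1/n$-net of the sphere, which has at most $(3n)^n$ points. All columns of $G$ have norm at most $2\sqrt n$, except with exponentially small probability. Passing from the net to the sphere thus costs at most $2/\sqrt n$.

(b) We use Gordon's inequality in the form of Theorem 3 of Thrampoulidis, Oymak and Hassibi (2015). For compact index sets, a continuous function $f$, and independent standard normal vectors $\xi$ and $g$,
$$P\Big[\min_u\max_\nu\{\nu^{\rm T}Gu+f(u,\nu)\}<0\Big]\le2P\Big[\min_u\max_\nu\{\|u\|\,\xi^{\rm T}\nu+\|\nu\|\,g^{\rm T}u+f(u,\nu)\}\le0\Big].$$
Let $\nu$ range over the unit sphere and $u$ over a ball. Put $S(u)=(\|\zeta\|^2+m\|u\|^2)^{1/2}$ and
$$f(u,\nu)=-\nu^{\rm T}\zeta+t\|u\|_1-(1-\epsilon)S(u).$$
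The inner maximum on the right is then at least
$$\big\|\,\|u\|\xi-\zeta\big\|-\|\eta_t(g)\|\,\|u\|-(1-\epsilon)S(u).\tag{S.13}$$

We have $E\|\eta_t(g)\|^2\le4p\phi(t)/t^3=o(n)$. By Gaussian concentration, except with probability at most $Ce^{-\kappa n}$,
$$\|\eta_t(g)\|\le\epsilon\sqrt m/4,\qquad \|\xi\|^2\ge(1-\epsilon/4)m,\qquad |\xi^{\rm T}\zeta|\le\epsilon\sqrt m\|\zeta\|/4.$$
On this event, (S.13) is at least $\epsilon S(u)/4>0$ for every $u$. The event does not depend on the radius of the ball, so we may let the radius tend to infinity. ∎
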